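\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Throughput-Optimal and Sharply Delay-Optimal Scheduling in Linear Expected Time for Multi-Channel Wireless Networks with I.I.D.\ ON-OFF Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study downlink scheduling in a cell with $n$ users, $n$ channels, and i.i.d.\ ON-OFF links. For this model, Ji, Gupta, Lin, and Shroff gave a policy that is throughput-optimal, maximizes the exponential decay-rate in $n$ of the delay-violation probability, and takes $O(n^{2.5}\log n)$ time per slot. Under the same assumptions, we improve both the complexity and the delay guarantee. We construct a deterministic throughput-optimal policy that, given random access to the channel states, takes $O(n)$ expected time and $O(n^2)$ worst-case time per slot. Both orders are the best possible for a throughput-optimal policy. Suppose that the arrivals are bounded, stationary, and i.i.d.\ across users, and satisfy the regularity conditions of that work. Then, for every fixed delay threshold, the delay-violation probability of our policy is within a factor $1+e^{-\Omega(n)}$ of the minimum over all causal policies. We also give an asymptotically exact formula for this minimum. A truncated version of the policy keeps the delay guarantee and takes $O(n)$ worst-case time, at the price of exact throughput optimality.
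\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
A wireless scheduler should support every feasible traffic load, deliver packets promptly, and finish its computation within a time-slot. These goals are hard to reconcile in an OFDM downlink, where many sub-bands must be reassigned among many users in every slot. This paper asks: \emph{how little computation suffices for optimal throughput and asymptotically optimal delay, and how close to the true optimum can the delay be?}

We work with the standard model of $n$ users, $n$ channels, and i.i.d.\ ON-OFF links. Throughput is studied for each fixed $n$. Delay is measured by the probability that some packet has waited for more than $b$ slots, with $b$ fixed and $n\to\infty$. The exponential decay-rate of this probability is called the \emph{rate-function}.

We first review the closest earlier work. Bodas, Shakkottai, Ying, and Srikant \cite{bodas09,bodas10} studied the analogous rate-function for queue lengths. Sharma and Lin \cite{sharma11} turned to packet delays and proposed Delay Weighted Matching, which takes $O(n^5)$ time. Ji, Gupta, Lin, and Shroff \cite{ji14} determined the optimal delay rate-function and showed that all Oldest Packets First (OPF) policies attain it. Their main result \cite[Theorem~10]{ji14} is that a hybrid policy, DWM-$n$-MWS, is throughput-optimal and rate-function delay-optimal with complexity $O(n^{2.5}\log n)$.

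Subsequently, Ji, Gupta, Sharma, Lin, and Shroff \cite{ji15} gave a throughput-optimal greedy policy of complexity $O(n^2)$. Its guarantee at threshold $b$ is the optimal rate-function for threshold $b-1$. Qian, Ji, Srinivasan, and Shroff \cite{qian16} extended the rate-function optimality of OPF policies to a class of time-correlated channels. Matching algorithms have also improved, and the randomized algorithm of van den Brand et al.\ \cite{brand20} would reduce the cost of DWM-$n$-MWS to $n^2$ times a polylogarithmic factor. Any method that scans the whole channel matrix, however, needs $\Omega(n^2)$ time. For throughput alone, Ouyang and Ying \cite{ouyang13} showed that a linear number of link states per slot is necessary and sufficient to attain a fixed fraction, close to one, of the throughput region.

To our knowledge, no policy with subquadratic expected time has been shown to be optimal in both throughput and delay. Moreover, the known delay optimality results hold only on the logarithmic scale. Simpler optimal policies, the trade-off with complexity, and exact delay asymptotics are all raised as open problems in \cite[Section~VII]{ji14}. Under the assumptions of \cite{ji14}, which are restated in Section~\ref{sec:model}, we make the following contributions.

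First, we give a quantity $F_n(b)$ that is a lower bound on the delay-violation probability of every causal policy, up to an exponentially small relative error. Its pre-factor is of order $n^{L}$ or $n^{-1/2}$, where $L$ is the largest number of packets that a user can receive in one slot.

Second, we give a sufficient condition for a policy to attain $F_n(b)$, again up to an exponentially small relative error. We call such policies \emph{sharply delay-optimal}. This is strictly stronger than rate-function optimality: an OPF policy can miss the optimum by a factor $\Omega(n^b)$.

Third, we construct a policy that is throughput-optimal and sharply delay-optimal, and that takes $O(n)$ expected time and $O(n^2)$ worst-case time per slot (Theorem~\ref{thm:main}). It is deterministic and does not need to know the threshold or any statistics. A truncated version is sharply delay-optimal with $O(n)$ worst-case time.

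Finally, we show that throughput optimality alone forces $\Omega(n)$ average time at some loads, and $\Omega(n^2)$ worst-case time.

Several ingredients come from earlier work. The two-stage design, the MaxWeight second stage, the throughput criterion, and the idea of ordering packets in layers are from \cite{ji14}. Leaving spare servers and limiting the number of packets per queue adapts the frame-based policy of \cite{sharma11}. Both papers use a busy-period decomposition, as we do. Short augmenting paths in random graphs were exploited by Motwani \cite{motwani94}, and Gurevich and Shelah \cite{gurevich87} obtained linear expected time for Hamiltonian paths in dense random graphs. Our estimate for arrival bursts is of Bahadur--Rao type \cite{bahadur60}; Likhanov and Mazumdar \cite{likhanov99} developed such estimates for a single queue with many sources.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
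\section{System Model}\label{sec:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
There are $n$ FIFO queues (users) $Q_1,\dots,Q_n$ with infinite buffers, and $n$ servers (channels) $S_1,\dots,S_n$. In slot $t$, the entry $C_{i,j}(t)$ of the channel matrix is $1$ (ON) if $Q_i$ and $S_j$ are connected, and $0$ (OFF) otherwise. Each server is allocated to at most one queue. It removes one packet from that queue if they are connected and a packet is available. A queue may use several servers at once.

Queue $Q_i$ receives $A_i(t)$ packets at the beginning of slot $t$, and served packets leave at the end of the slot. Write $A(t)=\sum_i A_i(t)$, and let $A_i(t_1,t_2)$ and $A(t_1,t_2)$ be the corresponding sums over slots $t_1,\dots,t_2$. A packet that arrived in slot $u$ has delay $t-u$ at the beginning of slot $t$. At that time, $Z_{i,l}(t)$ is the delay of the $l$-th packet of $Q_i$, and $W_i(t)=Z_{i,1}(t)$ is the head-of-line (HOL) delay, taken to be zero for an empty queue. Let $W(t)=\max_i W_i(t)$.

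The following are the assumptions of \cite{ji14}. We spell out stationarity, the condition $p<1$, and the independence of arrivals and channels, which are implicit there. Assumption~\ref{ass:markov} is used for throughput, Assumptions~\ref{ass:bound} and~\ref{ass:ld} for delay, and Assumption~\ref{ass:channel} throughout.

\begin{assumption}\label{ass:markov}
The arrival processes of the users are independent. Each is an irreducible, positive recurrent, countable Markov chain whose time average converges almost surely to a rate $\lambda_i$.
\end{assumption}

\begin{assumption}\label{ass:bound}
For some integer $L\ge1$, we always have $A_i(t)\le L$, and $\Prob(A_i(1,t)=Lt)>0$ for all $t\ge1$.
\end{assumption}

\begin{assumption}\label{ass:ld}
The arrival processes are stationary and i.i.d.\ across users. Their law does not depend on $n$ and has mean $p<1$. For all $\epsilon,\delta>0$ there is $I_B(\epsilon,\delta)>0$ such that, for all sufficiently large $n$ and $t$,
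\[
\Prob\big(\#\{1\le u\le t: |A(u)-pn|>\epsilon n\}>\delta t\big)\le e^{-ntI_B(\epsilon,\delta)}.
\]
\end{assumption}

\begin{assumption}\label{ass:channel}
The variables $C_{i,j}(t)$ are i.i.d.\ Bernoulli with parameter $q\in(0,1)$, and are independent of the arrivals.
\end{assumption}

The arrivals may be correlated in time. We write
\[
I_X=\log\frac1{1-q},\qquad \rho=(1-q)^n=e^{-nI_X},\qquad \deg_i(t)=\sum_{j}C_{i,j}(t).
\]

A \emph{policy} is causal in the channel: it cannot see future channel states. It may be randomized, and our delay lower bound even allows it to know $b$ and all future arrivals. Let $\F_t$ be the $\sigma$-field generated by the entire arrival process, the policy's random seed, and the channel matrices before slot $t$.

As in \cite{ji14}, the system is \emph{stable} if the Markov chain describing it has a finite nonempty set of positive recurrent states that is reached almost surely from every state. The set of rate vectors that some policy can stabilize is $\Lambda^*$. A policy is \emph{throughput-optimal} if it stabilizes every vector strictly inside $\Lambda^*$.

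For delay, we start the system empty just before slot $-m$ and study $\Prob(W(0)>b)$ for a fixed integer $b\ge0$. Our bounds are uniform over all $m$ above a constant that does not depend on $n$. Letting $m\to\infty$ therefore gives the same bounds in the steady state of an ergodic system.

\begin{definition}\label{def:sharp}
A policy $\mathbf P$ is \textbf{sharply delay-optimal} if, for every $b\ge0$, there are $\delta>0$, $n_0$, and $m_0$ such that
\[
\Prob_{\mathbf P}(W(0)>b)\le(1+e^{-\delta n})\inf_{\mathbf P'}\Prob_{\mathbf P'}(W(0)>b)
\]
for all $n\ge n_0$ and $m\ge m_0$. The infimum is over all policies.
\end{definition}

Rate-function delay optimality permits a factor $e^{o(n)}$ in place of $1+e^{-\delta n}$.

We measure complexity on a unit-cost random-access machine. The current channel matrix is available at the base station, as in \cite{ji14}. Reading one of its entries, comparing two arrival times, or updating a pointer takes one step. We do not count the constant work of storing each arriving packet, which totals $O(n)$ per slot for bounded arrivals.

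%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound on the Delay-Violation Probability}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
This section identifies the benchmark that our policy will attain. Let
\[
V=\sup_{t\ge1}\{A(-t+1,0)-nt\}.
\]
Its positive part $V^+$ is the backlog of a single queue that pools all arrivals and serves $n$ packets per slot. With $Y\sim\Bin(n(b+1),q)$ independent of the arrivals, define
\begin{equation}\label{eq:F}
F_n(b)=\Prob(V>nb)+\sum_{x=0}^{b-1}\rho^{\,b-x}\,\E(V-nx)^+ +n\,\Prob\big(Y<A_1(0)\big).
\end{equation}
The three terms describe three causes of violation. In the first, a burst is too large even for the pooled queue. In the second, a burst leaves $V-nx$ packets after $x$ further slots, and one of them is then disconnected for $b-x$ slots. In the third, a single user has too few ON links to clear one slot's arrivals in time.

For an integer $t\ge1$ and real $x$, let
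\[
I_A(t,x)=\sup_{\theta>0}\big\{\theta(t+x)-\log\E e^{\theta A_1(1,t)}\big\}.
\]
Call a pair of integers $(t,x)$ \emph{interior} if $t\ge1$, $0\le x\le b$, and $t+x<Lt$. Set
\begin{equation}\label{eq:I}
I^*(b)=\min\Big\{(b+1)I_X,\ \inf_{(t,x)\ \text{interior}}\big[I_A(t,x)+(b-x)I_X\big]\Big\}.
\end{equation}
This equals the optimal rate-function $I_0^*(b)$ of \cite{ji14}. The formula there has additional terms for the pairs with $t+x=Lt$, but Lemma~\ref{lem:arr}(c) in Appendix~\ref{app:order} shows that they never attain the minimum.

\begin{proposition}\label{pro:order}
Under Assumptions~\ref{ass:bound}--\ref{ass:channel}, for each fixed $b\ge0$,
\[
F_n(b)=\begin{cases}
\Theta\big(n^{L}e^{-nI^*(b)}\big), & \text{if } I^*(b)=(b+1)I_X,\\[2pt]
\Theta\big(n^{-1/2}e^{-nI^*(b)}\big), & \text{otherwise.}
\end{cases}
\]
If $L=1$, then $F_n(b)=np(1-q)^{n(b+1)}$.
\end{proposition}

\begin{theorem}\label{thm:lb}
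Under Assumptions~\ref{ass:bound}--\ref{ass:channel}, for each $b\ge0$ there are $\delta>0$, $n_0$, and $m_0$ such that every policy satisfies
\[
\Prob(W(0)>b)\ge(1-e^{-\delta n})F_n(b)\qquad\text{for all } n\ge n_0,\ m\ge m_0.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:order} and~\ref{app:lb}. The middle term of (\ref{eq:F}) needs the most care, because a policy can choose where the packets left over from a burst are held. Putting them in fewer queues exposes fewer users to an outage. However, a queue with two such packets also fails when it has exactly one ON link, and this is more likely than having none by a factor of order $n$. Spreading the packets is therefore best.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sufficient Conditions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
An OPF policy must serve the $k$ oldest packets for the largest feasible $k$, whatever the channel matrix is. We replace this requirement by one that tolerates failure on sufficiently rare matrices, but that also prevents one badly connected user from holding up the others.

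\subsection{Sharp Delay Optimality}
When a queue receives $a$ packets in a slot, label them $a,a-1,\dots,1$ in FIFO order. A \emph{layer} consists of the packets with the same arrival slot and the same label. The \emph{age order} puts earlier arrival slots first, then larger labels, and then smaller queue indices. The words ``oldest'' and ``youngest'' refer to this order. It agrees with FIFO, does not change with time, and can be recovered from the current packet delays. Each layer contains at most one packet of each queue.

Let
\[
H=\lceil n^{1/4}\rceil,\qquad g=\lceil n^{2/3}\rceil.
\]
Consider the packets present at the beginning of a slot, after the arrivals. Let $\cP$ be their longest initial segment, in age order, that has at most $n$ packets in total and at most $H$ from any queue. Let $\cP_0$ consist of the oldest $\min\{|\cP|,n-g\}$ packets of $\cP$, and let $d_i$ be the number of packets of $Q_i$ in $\cP_0$.

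\begin{definition}
A slot $t$ is
\begin{itemize}
\item \textbf{perfect} if all of $\cP$ is served;
\item \textbf{good} if all of $\cP_0$ is served, and so are all remaining packets of the oldest layer present;
\item \textbf{fair} if each $Q_i$ has at least $\min\{d_i,\deg_i(t)\}$ packets served, and $\deg_i(t)<d_i$ for at most one $i$.
\end{itemize}
\end{definition}

Every perfect slot is good, and every good slot is fair.

\begin{theorem}\label{thm:suff}
Let Assumptions~\ref{ass:bound}--\ref{ass:channel} hold. Suppose that a policy satisfies the following for large $n$, uniformly over slots and histories.
\begin{enumerate}
\item[(C1)] $\Prob(\text{slot $t$ is not fair}\mid\F_t)\le\rho^2e^{o(n)}$.
\item[(C2)] $\Prob(\text{slot $t$ is not good}\mid\F_t)\le\rho\, e^{o(n)}$.
\item[(C3)] For each fixed $K$ there is $\gamma_K>0$ such that $\Prob(\text{slot $t$ is not perfect}\mid\F_t)\le e^{-\gamma_Kn}$ whenever no queue holds more than $K$ packets at the beginning of slot $t$.
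\end{enumerate}
Then, for each $b\ge0$, there is $\delta>0$ such that $\Prob(W(0)>b)\le(1+e^{-\delta n})F_n(b)$ for all large $n$, uniformly in $m$. Hence the policy is sharply delay-optimal.
\end{theorem}

The proof is in Appendix~\ref{app:suff}. Its idea is to follow the packets that could cause a violation at time $0$. Apart from an event of negligible probability, the system serves them exactly as the pooled queue would, until they all fit into $\cP_0$. From then on, every queue can use all of its ON links for these packets. A violation then has one of the three causes counted in (\ref{eq:F}).

The OPF condition alone does not give this conclusion.

\begin{proposition}\label{pro:opf}
Let Assumptions~\ref{ass:bound}--\ref{ass:channel} hold with $L=1$, and let $m>b$. Consider the OPF policy that serves the $k$ oldest packets for the largest feasible $k$, and no others. It has $\Prob(W(0)>b)=\Omega(n^bF_n(b))$.
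\end{proposition}

The proof is in Appendix~\ref{app:opf}. This example separates the two notions of delay optimality. It makes no claim about the pre-factor of DWM-$n$-MWS.

\subsection{Throughput Optimality}
For throughput we use a result of Ji, Gupta, Lin, and Shroff without change. Let $\Gamma_j(t)$ be the set of indices of the queues with the largest HOL delay among those connected to $S_j$ in slot $t$.

\begin{theorem}[{\cite[Theorem~6]{ji14}}]\label{thm:mwf}
Fix $n$, and let Assumptions~\ref{ass:markov} and~\ref{ass:channel} hold. A policy is throughput-optimal if there is a constant $M$ with the following property. For all $t$, all $j$, and every $r\in\Gamma_j(t)$ such that $Q_r$ holds at least $M$ packets, server $S_j$ is allocated to a connected queue $Q_i$ with $W_i(t)\ge Z_{r,M}(t)$.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hybrid Policies}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
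We now construct a policy that meets both sufficient conditions and usually reads only $O(n)$ channel entries.

Given a set of packets, form the bipartite graph that joins each packet to the servers connected to its queue. A server is \emph{free} if it is unmatched. A \emph{phase} of the Hopcroft--Karp algorithm augments the current matching along a maximal family of vertex-disjoint shortest augmenting paths. After a phase, the shortest augmenting path, if there is one, is strictly longer \cite{hopcroft73}. Thus, from any initial matching, three phases leave no augmenting path with at most five edges. Augmentation never unmatches a vertex.

\medskip
\noindent\textbf{Short-Path Matching with MaxWeight Scheduling (SPM-MWS).} Each slot has two stages.
\begin{enumerate}
\item Starting from the empty matching, run three phases on the graph of $\cP_0$. Starting from the result, run three phases on the graph of $\cP$. Allocate each matched server to the queue of its packet. A queue that receives $k$ servers uses them for its first $k$ packets.
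\item Rank the queues that still have packets by their HOL delays after stage~1, largest first, breaking ties by index. Allocate each free server to the highest-ranked queue connected to it, if there is one.
\end{enumerate}
\medskip

The first three phases protect the oldest packets while at least $g$ servers remain free. The next three put those servers to use. Stage~2 is the delay-based MaxWeight rule used in \cite{ji14}.

Call a queue or a server \emph{weak} in a slot if it has fewer than $2gH$ ON links. A \emph{hole} is an all-OFF submatrix formed by $g$ queues and $g$ servers. The next lemma is deterministic and explains why six phases suffice.

\begin{lemma}\label{lem:match}
Suppose that the channel matrix has no hole. Then the following hold under SPM-MWS.
\begin{enumerate}
\item[(a)] If at most one queue is weak, the slot is fair.
\item[(b)] If no queue is weak, and every server is connected to at least $g$ queues that have a packet in $\cP$, the slot is perfect.
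\item[(c)] If no queue and no server is weak, the slot is good.
\end{enumerate}
\end{lemma}

For the running time, we arrange the computation in at most $13$ passes. Each pass reads an entry at most once and sees at most $n$ ON entries. Since an unread entry is ON with probability $q$, the number of reads is then $O(n/q)$ on average.

\begin{lemma}\label{lem:time}
Under Assumption~\ref{ass:channel}, slot $t$ of SPM-MWS can be computed in $O(n+N)$ steps, with an absolute implied constant, where $N\le n^2$ and
\[
\E[N\mid\F_t]\le 13n/q,\qquad \Prob(N\ge y\mid\F_t)\le2^{13n}e^{-qy/2}\quad(y=1,2,\dots).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:match} and~\ref{app:time}. They lead to our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:channel}, SPM-MWS has the following properties.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:markov}, it is throughput-optimal for every $n$.
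\item[(b)] Under Assumptions~\ref{ass:bound} and~\ref{ass:ld}, it is sharply delay-optimal. For each fixed $b\ge0$, uniformly over all sufficiently large $m$,
\[
\left|\frac{\Prob(W(0)>b)}{F_n(b)}-1\right|\le e^{-\Omega(n)}.
\]
\item[(c)] From every queue state, a slot takes $O(n/q)$ expected time and $O(n^2)$ worst-case time.
\end{enumerate}
\end{theorem}

The tail bound in Lemma~\ref{lem:time} also permits a hard limit on computation. To \emph{truncate} a slot at $Bn$ steps means to abandon the computation if it exceeds $Bn$ steps, and in that case to allocate $S_j$ to $Q_j$ for every $j$.

\begin{corollary}\label{cor:trunc}
Under Assumption~\ref{ass:channel}, there is a constant $B$, depending only on $q$, with the following properties.
\begin{enumerate}
\item[(a)] If every slot is truncated at $Bn$ steps, the policy takes $O(n)$ worst-case time, and Theorem~\ref{thm:main}(b) still holds.
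\item[(b)] If truncation is applied only when all queues hold fewer than $n$ packets, all of Theorem~\ref{thm:main} still holds. Under Assumptions~\ref{ass:bound} and~\ref{ass:ld}, a given slot is exempt from truncation with probability $e^{-\Omega(n^2)}$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds on Complexity}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The following elementary bounds are in the spirit of the feedback bounds of \cite{ouyang13}. They count only the distinct channel entries read in a slot. The policy may choose the entries adaptively, and may transmit on links that it has not read.

\begin{proposition}\label{pro:reads}
Let $n\ge2$, and let Assumption~\ref{ass:channel} hold.
\begin{enumerate}
\item[(a)] For i.i.d.\ Bernoulli arrivals of rate $p\in(q,1-\rho)$, a throughput-optimal policy reads at least $\frac{n(p-q)}{q(1-q)}$ entries per slot in the long-run expected average. If $\rho<(1-q)/2$, the choice $p=(1+q)/2$ gives $n/(2q)$.
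\item[(b)] A policy that always reads fewer than $n(n-1)$ entries per slot is not throughput-optimal.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:reads}. Both orders in Theorem~\ref{thm:main}(c) are therefore optimal. Comparing part~(b) with Corollary~\ref{cor:trunc}(a) shows that the quadratic worst case is needed only for exact throughput optimality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In the i.i.d.\ ON-OFF model of \cite{ji14}, one policy achieves optimal throughput, the optimal orders of expected and worst-case complexity, and the minimum delay-violation probability up to an exponentially small relative error.

The delay result is asymptotic in $n$ for fixed $b$. We have not optimized the constants, the values of $n$ required by the proofs are large, and we have not tested the policy numerically. Good bounds for moderate $n$ would be useful. It would also be interesting to obtain sharp asymptotics for multi-rate or time-correlated channels. In the latter case, the best queues in which to leave packets should depend on the current channel state.

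\appendices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{pro:order}}\label{app:order}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We begin with notation used in Appendices~\ref{app:order}--\ref{app:opf}. Fix $b$, and write $I^*=I^*(b)$ and $s=-b-1$. A packet is \emph{old} if it arrived in or before slot $s$. Thus $W(0)>b$ exactly when an old packet is present at the end of slot $s+b=-1$. Put
\[
U_t=A(s-t+1,s)-nt,\qquad V_T=\max_{1\le t\le T}U_t.
\]
By stationarity, we may take $V=\sup_tU_t$ in (\ref{eq:F}). For integers $0\le x\le b$, the event $U_t>nx$ is possible only if $(t,x)$ is interior.

For $-1\le x\le b$, let $Y_i^x=\sum_{u=s+x+1}^{-1}\deg_i(u)$. For fixed $x$, these are independent $\Bin(n(b-x),q)$ variables, and they are independent of $\F_{s+x+1}$. For each fixed $K$, the union bound gives
\begin{equation}\label{eq:Y}
\Prob\big(\min_iY_i^x<K\big)\le\rho^{\,b-x}e^{o(n)}.
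\end{equation}

A quantity is \emph{negligible} if, for some $\delta>0$, it is at most $e^{-n(I^*+\delta)}$ for all large $n$, uniformly in $m$. An event is negligible if its probability is.

\begin{lemma}\label{lem:arr}
Let $\hat p=(1+p)/2$.
\begin{enumerate}
\item[(a)] There are $\eta>0$ and $t_0$ such that $\Prob(A(1,t)>\hat pnt)\le e^{-\eta nt}$ for all large $n$ and all $t\ge t_0$.
\item[(b)] If $(t,x)$ is interior, the supremum defining $I_A(t,x)$ is attained at some $\theta\in(0,\infty)$, and
\begin{equation}\label{eq:chernoff}
\Prob(U_t\ge nx+y)\le e^{-nI_A(t,x)-\theta y}\qquad\text{for all real } y.
\end{equation}
Moreover, $\Prob(U_t>nx)$ and $\E(U_t-nx)^+$ are both $\Theta(n^{-1/2}e^{-nI_A(t,x)})$.
\item[(c)] For all integers $t\ge1$ and $0\le x\le b$, we have $I_A(t,x)+(b-x+1)I_X>I^*$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Apply Assumption~\ref{ass:ld} with $\epsilon=(1-p)/4$ and $\delta=(1-p)/(4L)$. Outside its exceptional event, $A(1,t)\le(p+\epsilon+\delta L)nt=\hat pnt$.

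(b) The variable $A_1(1,t)$ has mean $pt<t+x$. Its maximum is $Lt>t+x$, which is attained with positive probability. Hence some $\theta\in(0,\infty)$ makes its exponentially tilted mean equal to $t+x$, and this $\theta$ attains the supremum. Inequality (\ref{eq:chernoff}) is the Chernoff bound with this $\theta$.

Let $\tilde\Prob$ be the law under which all users are tilted. For integers $k$,
\[
\Prob(U_t-nx=k)=e^{-nI_A(t,x)-\theta k}\,\tilde\Prob(U_t-nx=k).
\]
Under $\tilde\Prob$, the variable $U_t-nx$ is a sum of $n$ i.i.d.\ bounded, centered, nondegenerate variables. By the Berry--Esseen theorem, its point probabilities are uniformly $O(n^{-1/2})$, and it lies in $\{1,\dots,k_0\}$ with probability $\Omega(n^{-1/2})$ for a large enough constant $k_0$. Summing over $k\ge1$, with weight $1$ or $k$, gives both estimates.

(c) For $x=0$, we have $I_A(t,0)>0$ because $pt<t$, and $(b+1)I_X\ge I^*$. Let $x\ge1$. If $(t,x-1)$ is interior with optimizer $\theta$, then $I_A(t,x)\ge I_A(t,x-1)+\theta$, and the claim follows from (\ref{eq:I}). Otherwise $t+x>Lt$, so $I_A(t,x)=\infty$.
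\end{IEEEproof}

Now fix an integer $T\ge t_0$ with $\eta T>I^*+1$. By part~(a),
\[
\sum_{t>T}\Prob(U_t>0)\le\sum_{t>T}\E U_t^+\le\sum_{t>T}Lnt\,e^{-\eta nt},
\]
which is negligible. So replacing $V$ by $V_T$ changes $F_n(b)$ by a negligible amount. Parts~(a) and~(b) also give $I_A(t,x)\ge\eta t>I^*+1$ for interior pairs with $t>T$. The minimum in (\ref{eq:I}) is therefore attained by $(b+1)I_X$ or by an interior pair with $t\le T$.

The variable $(V_T-nx)^+$ lies between the largest of the variables $(U_t-nx)^+$, $t\le T$, and their sum. The same holds for the indicators that these variables are positive. By part~(b), the first two terms of (\ref{eq:F}), with $V_T$ in place of $V$, thus have total order
\[
n^{-1/2}\sum_{(t,x)\ \text{interior},\ t\le T}e^{-n[I_A(t,x)+(b-x)I_X]}.
\]
For fixed $k$ we have $\Prob(Y=k)=\Theta(n^k\rho^{b+1})$. Since $\Prob(A_1(0)=L)>0$, the last term of (\ref{eq:F}) is $\Theta(n^L\rho^{b+1})$. This proves the two cases. If $L=1$, then $V\le0$ and the last term equals $np\rho^{b+1}$. \hfill\IEEEQED

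In particular, every negligible quantity is at most $e^{-\Omega(n)}F_n(b)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Take $T$ as in Appendix~\ref{app:order}, and let $m\ge T+b$. At most $n$ packets leave in a slot. Hence, under any policy and for $0\le x\le b$, at least $V_T-nx$ old packets remain at the end of slot $s+x$. We consider three types of events, which are all disjoint.

\textbf{Event $\{V_T>nb\}$.} Here a violation is certain.

\textbf{Events $\{nx<V_T\le n(x+q)\}$, for $0\le x<b$.} Condition on $\F_{s+x+1}$, and put $c=b-x$ and $k=V_T-nx\le qn$. If some queue $Q_i$ holds at least two old packets, then $Y_i^x=1$ forces a violation. This has probability
\[
ncq(1-q)^{nc-1}\ge qn\rho^c\ge k\rho^c.
\]
Otherwise at least $k$ queues hold an old packet, and a violation occurs if one of them has $Y_i^x=0$. This has probability at least $1-(1-\rho^c)^k\ge(1-n\rho)k\rho^c$. The contribution of this event is thus at least
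\[
(1-n\rho)\,\rho^{\,b-x}\,\E\big[(V_T-nx)^+;\ V_T\le n(x+q)\big].
\]
Removing the restriction $V_T\le n(x+q)$ changes this by a negligible amount. To see this, use $V_T\le LnT$, apply (\ref{eq:chernoff}) with $y=qn$ to each interior pair $(t,x)$ with $t\le T$, and use (\ref{eq:I}).

\textbf{Event $\{V_T\le0\}$.} Let $G$ be the event that $Y_i^{-1}<A_i(s)$ for some $i$. It forces a violation. With $\phi=\Prob(Y<A_1(0))$, independence across users gives
\[
\Prob(G)=1-(1-\phi)^n\ge(1-n\phi)\,n\phi,
\]
and $n\phi=e^{-\Omega(n)}$. By (\ref{eq:Y}) and the Chernoff bound,
\[
\Prob(G,\ V_T>0)\le\rho^{b+1}e^{o(n)}\sum_{t\le T}e^{-nI_A(t,0)},
\]
which is negligible by Lemma~\ref{lem:arr}(c).

Adding the three contributions gives $\Prob(W(0)>b)\ge(1-e^{-\Omega(n)})F_n(b)$. None of the estimates depends on the policy. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}
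%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We show that $\Prob(W(0)>b)$ is at most $F_n(b)$ plus a negligible quantity. Sharp optimality then follows from Theorem~\ref{thm:lb}. We may assume $m\ge b+1$, since otherwise no violation is possible. Each $\F_t$ contains the whole arrival process. Thus, given the arrivals, the bounds (C1)--(C3) for different specified slots can be multiplied, by successive conditioning.

Let $\tau\ge1$ be the smallest integer such that the system is empty at the end of slot $s-\tau$. The initial state counts as the end of slot $-m-1$. Note that $\tau$ is $\F_s$-measurable.

\medskip
\noindent\textbf{Part 1: Long busy periods are negligible.}
Suppose that $\tau=t+1$ with $t\ge t_0$. The system is empty before slot $s-t$, and is nonempty at the end of each of the $t$ slots $s-t,\dots,s-1$. A good slot among these serves $\cP_0$ and leaves some packet behind. So either $|\cP_0|=n-g$, or $\cP_0=\cP$ and the next packet in age order is the $(H+1)$-th packet of its queue.

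If $A(s-t,s-1)\le\hat pnt$, at most $\hat pnt/(n-g)$ good slots are of the first kind. In a good slot of the second kind, the arrival time of the oldest packet present advances by at least $h=\lfloor H/L\rfloor$. This arrival time never decreases and stays in $[s-t,s-1]$, so there are at most $t/h$ such slots.

Let $\alpha=(1-\hat p)/2$. For large $n$ we have $\hat pn/(n-g)+1/h\le1-\alpha$, so at least $\alpha t$ of the $t$ slots are not good. Also, the bound in (C2) is at most $\rho^{1/2}$. Lemma~\ref{lem:arr}(a) and a union bound over sets of slots give, for large $n$,
\begin{equation}\label{eq:busy}
\Prob(\tau=t+1)\le e^{-\eta nt}+2^t\rho^{\alpha t/2}\le2e^{-\eta'nt}\qquad(t\ge t_0),
\end{equation}
where $\eta'=\min\{\eta,\alpha I_X/4\}$. We can therefore fix a constant $T$ such that $\{\tau>T\}$ is negligible.

From now on we work on the event $\{W(0)>b,\ \tau\le T\}$. Call the slots $s-\tau+1,\dots,-1$ the \emph{window}. An old packet is present at the end of every slot of the window. During the window, no queue holds more than $K=L(T+b)$ packets. For large $n$ we have $K\le H$. Thus $\cP$ and $\cP_0$ are simply the $n$ and the $n-g$ oldest packets, or all the packets if there are fewer.

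\medskip
\noindent\textbf{Part 2: Counting packets and layers.}
Let $0\le k\le b$. Suppose that exactly $\ell\le k$ of the slots $s-\tau+1,\dots,s+k$ are not good, and put $x=k-\ell$. We claim that
\begin{equation}\label{eq:count}
(\tau,x)\ \text{is interior}\qquad\text{and}\qquad U_\tau>nx-g(T+b).
\end{equation}
There are $\tau+x$ good slots in this range. Each finishes a layer of old packets. The window contains at most $L\tau$ old layers, and one of them is still unfinished. Hence $\tau+x<L\tau$.

Next, a good slot serves $\cP_0$ and leaves an old packet behind, so $\cP_0$ consists of $n-g$ old packets. Hence $U_\tau+n\tau>(n-g)(\tau+x)$, which proves (\ref{eq:count}).

Since $g=o(n)$, inequalities (\ref{eq:chernoff}) and (\ref{eq:I}) show that each interior pair satisfies
\begin{equation}\label{eq:cost}
\Prob\big(U_t>nx-g(T+b)\big)\,\rho^{\,b-x}\le e^{-nI^*+o(n)}.
\end{equation}

\medskip
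\noindent\textbf{Part 3: We may assume that all slots of the window are fair.}
Suppose that one of them is not fair, and let $\ell\ge1$ be the number that are not good. There are boundedly many choices for the value $t$ of $\tau$, for these $\ell$ slots, and for one of them that is not fair. Fix a choice. Given the arrivals, (C1) and (C2) bound its probability by $\rho^{\ell+1}e^{o(n)}$.

If $\ell\ge b+1$, this is negligible. If $\ell\le b$, apply (\ref{eq:count}) with $k=b$ and $x=b-\ell$. By (\ref{eq:cost}), the total probability is at most $\rho\,e^{-nI^*+o(n)}$, which is negligible too. We assume below that every slot of the window is fair.

\medskip
\noindent\textbf{Part 4: A violation forces a shortage of ON links.}
The function $I_A(t,\cdot)$ is a supremum of affine functions, so it is lower semicontinuous. By Lemma~\ref{lem:arr}(c), we can fix $\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:eps}
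I_A(t,x-\epsilon)+(b-x+1)I_X>I^*\qquad\text{for all integers } 1\le t\le T,\ 0\le x\le b.
\end{equation}
Let $X$ be the largest integer $x\le b$ with $V_T>n(x-\epsilon)$. It depends only on the arrivals, and $X\ge-1$ because $V_T\ge-n$.

Fix $x\in\{-1,\dots,b\}$. Let $r_i$ be the number of old packets in $Q_i$ at the beginning of slot $s+x+1$, after the arrivals, and let $r=\sum_ir_i$. Define
\[
G_x=\{Y_i^x<r_i\ \text{for some } i\}.
\]
On $\{\tau\le T\}$ we have $r_i\le K$, so (\ref{eq:Y}) gives
\begin{equation}\label{eq:G}
\Prob(G_x\mid\F_{s+x+1})\le\rho^{\,b-x}e^{o(n)}.
\end{equation}
We claim that, on the event under consideration, $X=x$ implies $G_x$. For $x=b$ this is immediate, since $Y_i^b=0$ and $r\ge1$. Let $x<b$, so that $V_T\le n(x+1-\epsilon)$.

We first show that $r\le n-g$ for large $n$. Suppose not. Let $t\ge1$ be smallest such that at most $K$ packets are present at the end of slot $s-t$. Then $t\le\tau$. More than $K$ old packets are present at the end of each of the $t+x$ slots $s-t+1,\dots,s+x$. For the slots before $s$ this follows from the choice of $t$, and for the others from $r>n-g>K$.

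A fair slot leaves at most $K$ packets of $\cP_0$ unserved. So in each of these $t+x$ slots, some old packet lies outside $\cP_0$. Hence $\cP_0$ consists of $n-g$ old packets, and at least $n-g-K$ old packets are served. Therefore
\[
r\le K+(U_t+nt)-(t+x)(n-g-K)=U_t-nx+o(n)\le(1-\epsilon)n+o(n),
\]
which contradicts $r>n-g$.

Since $r\le n-g$, all remaining old packets belong to $\cP_0$ in each of the slots $s+x+1,\dots,-1$. These slots are fair and service is FIFO. In such a slot $u$, queue $Q_i$ thus loses all of its old packets or loses $\deg_i(u)$ of them. A queue with $Y_i^x\ge r_i$ has no old packet left at time $0$. This proves the claim.

\medskip
\noindent\textbf{Part 5: The case $X=-1$.}
If $\tau=1$, then $r_i=A_i(s)$. By the union bound, this case contributes at most
\begin{equation}\label{eq:t3}
n\,\Prob\big(Y<A_1(0)\big).
\end{equation}
If $\tau\ge2$, the first slot of the window precedes $s$ and fails to clear its own arrivals. So it is not good, or it has more than $n-g$ arrivals. By (C2), Hoeffding's inequality, and $p<1$, the probability that this happens in one of the $T$ slots before $s$ is $e^{-\Omega(n)}$. By (\ref{eq:G}), the contribution is at most $e^{-\Omega(n)}\rho^{b+1}$, which is negligible.

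\medskip
\noindent\textbf{Part 6: The case $X=x\ge0$.}
Consider the slots $s-\tau+1,\dots,s+x$, whose outcomes are $\F_{s+x+1}$-measurable. There are three possibilities.

\emph{(i) One of these slots is not good.} Since $X=x$, we have $U_t>n(x-\epsilon)$ for some $t\le T$. The Chernoff bound, (C2), and (\ref{eq:G}) bound the contribution by
\[
\sum_{t\le T}e^{-nI_A(t,x-\epsilon)}\rho^{\,b-x+1}e^{o(n)}.
\]
This is negligible by (\ref{eq:eps}).

\emph{(ii) All are good, but one is not perfect.} Apply (\ref{eq:count}) with $k=x$ and $\ell=0$. Fix the value of $\tau$ and the slot that is not perfect. Then (C3), (\ref{eq:G}), and (\ref{eq:cost}) bound the probability by $e^{-\gamma_Kn}e^{-nI^*+o(n)}$, which is negligible.

\emph{(iii) All are perfect.} Each of these slots leaves an old packet behind, so it serves exactly the $n$ oldest packets present, and these are all old. Hence $r=U_\tau-nx\ge1$, and the remaining old packets are the $r$ youngest old packets that arrived in the window. In particular, $r\le V-nx$.

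If $x=b$, the contribution is thus at most
\begin{equation}\label{eq:t1}
\Prob(V>nb).
\end{equation}
If $x<b$ and all $r_i\le1$, then $\Prob(G_x\mid\F_{s+x+1})\le r\rho^{\,b-x}$. The contribution is at most
\begin{equation}\label{eq:t2}
\rho^{\,b-x}\,\E(V-nx)^+.
\end{equation}

It remains to treat $x<b$ with some $r_i\ge2$. Let $J$ be the number of users with $A_i(s)\ge1$. The $J$ youngest old packets form the layer of slot $s$ with label $1$, so they lie in distinct queues. Hence $r>J$, that is, $U_\tau-J>nx$. This requires $(\tau,x)$ to be interior. For an interior pair $(t,x)$ with optimizer $\theta$, the Chernoff bound gives
\[
\Prob(U_t-J>nx)\le\Big(e^{-\theta(t+x)}\,\E\, e^{\theta\left[A_1(s-t+1,s)-\mathbf 1\{A_1(s)\ge1\}\right]}\Big)^n=e^{-n(I_A(t,x)+\delta')}.
\]
Here $\delta'>0$, because $\theta>0$ and $\Prob(A_1(s)\ge1)>0$. By (\ref{eq:G}) and (\ref{eq:I}), this last contribution is negligible.

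The only contributions not shown to be negligible are (\ref{eq:t3}), (\ref{eq:t1}), and (\ref{eq:t2}) for $0\le x<b$. Their sum is $F_n(b)$. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{pro:opf}}\label{app:opf}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Assumption~\ref{ass:bound} gives $p>0$. With probability $1-o(1)$, at least $pn/2$ packets arrive in slot $s$, all to distinct queues. From these, form consecutive groups $0,1,\dots,b$ in age order, each of size $\lfloor pn/(2b+2)\rfloor$.

Suppose that, for each $k=0,\dots,b$, the queue of some packet in group $k$ has no ON link in slot $s+k$. If that packet is present, the policy serves neither it nor any younger packet. By induction, groups $k,\dots,b$ are intact at the beginning of slot $s+k$, and a packet of group $b$ survives slot $-1$. Given the arrivals, these $b+1$ channel events are independent, and each has probability $\Omega(n\rho)$. Hence $\Prob(W(0)>b)=\Omega(n^{b+1}\rho^{b+1})$, whereas $F_n(b)=np\rho^{b+1}$. \hfill\IEEEQED

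%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lem:match}}\label{app:match}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Each queue has at most $H$ packets in $\cP$. This gives the following observation.

\begin{quote}
$(*)$ If a queue is not weak and all servers connected to it are matched, then their mates belong to at least $2g$ distinct queues.
\end{quote}

(a) Consider the matching after the first three phases. It leaves at least $g$ servers free, and has no augmenting path with at most five edges in the graph of $\cP_0$.

Let $z\in\cP_0$ belong to a queue that is not weak. We claim that an alternating path with one or three edges leads from $z$ to a free server, starting with a non-matching edge. This is clear if $z$ is adjacent to a free server. Otherwise, by $(*)$, the neighbors of $z$ have mates in at least $g$ queues other than the queue of $z$. Since there is no hole, one of these queues is connected to a free server $S'$. This gives a path $z,S,z',S'$, where $S$ is adjacent to $z$ and matched to $z'\ne z$.

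If $z$ were unmatched, this path would be augmenting. Thus all packets of $\cP_0$ in queues that are not weak are matched.

Suppose that the weak queue $Q_w$ has fewer than $\min\{d_w,\deg_w\}$ matched packets. Then it has an unmatched packet $y\in\cP_0$ and a connected server $S''$ that is not matched to a packet of $Q_w$. This server cannot be free, so it is matched to a packet $z$ of a queue that is not weak. Putting $y,S''$ in front of the path from $z$ gives an augmenting path with at most five edges, a contradiction.

The last three phases keep all matched packets matched. A queue that is not weak has $\deg_i\ge H\ge d_i$. Hence the slot is fair.

(b) Suppose that some $y\in\cP$ is unmatched after all six phases. Since $|\cP|\le n$, some server $S''$ is free. There is no augmenting path with one edge, so all neighbors of $y$ and of $S''$ are matched. At least $g$ packets are adjacent to $S''$; let $\mathcal S$ be the set of their mates. By $(*)$, the neighbors of $y$ have mates in at least $g$ queues. Since there is no hole, one of these queues is connected to a server $S'\in\mathcal S$.

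We obtain a walk $y,S,z,S',z',S''$ in which $Sz$ and $S'z'$ are matching edges. If $S\ne S'$, it is an augmenting path with five edges. If $S=S'$, then $y,S,z',S''$ is an augmenting path with three edges. Both are impossible, so the slot is perfect.

(c) By (a), and since no queue is weak, all of $\cP_0$ is served. If the oldest layer is contained in $\cP_0$, the slot is good. Otherwise that layer, which is an initial segment of $\cP$, has more than $n-g$ packets. Fewer than $g$ queues then have no packet in $\cP$. Every server is therefore connected to at least $2gH-g\ge g$ queues that have a packet in $\cP$, and (b) applies. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemma~\ref{lem:time}}\label{app:time}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Keep all packets in a doubly linked list in age order, cross-linked with the FIFO queues. New arrivals are bucketed by label and appended, and a served packet is unlinked in constant time. Then $\cP$, $\cP_0$, and their partitions by queue can be found in $O(n)$ steps. So can the HOL packets after stage~1.

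Call a computation a \emph{pass} if it reads each channel entry at most once, reads at most $n$ ON entries, and takes time $O(n+\text{number of reads})$. We implement each phase as two passes. They are the usual breadth-first and depth-first searches of \cite{hopcroft73}, rooted at the free servers, with the packets of a queue handled together. Below, ``packet'' means a packet of the current target set, $\cP_0$ or $\cP$.

\emph{Breadth-first pass.} The free servers have level $0$. Maintain a linked list of the queues that have a packet and have not yet been reached. For $k=0,1,\dots$, each server of level $k$ scans this list. When it finds a connected queue, that queue is removed and all its packets receive level $k$. After all these scans, one of three things happens.
\begin{itemize}
\item If no packet has level $k$, there is no augmenting path, and the phase ends.
\item If some packet of level $k$ is unmatched, $k$ is the last level, and its matched packets are discarded from the search.
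\item Otherwise the mates of the packets of level $k$ become the servers of level $k+1$.
\end{itemize}
The queue of a server's own mate has been removed before that server scans. Thus all edges found are non-matching edges, and the levels are those of the usual alternating search. Each server scans at most once, and each ON entry read removes a queue. So this is a pass.

\emph{Depth-first pass.} For each level, maintain a linked list of the queues with an unvisited packet of that level. Start a search from each free server in turn. A server of level $k$ scans the list of level $k$. On finding a connected queue, it tries the unvisited packets of that queue one at a time, marking each as visited. A try succeeds at once if $k$ is the last level. Otherwise it succeeds if the recursive search from the packet's mate succeeds. The server stops at its first success, and fails if it reaches the end of the list. A queue is unlinked when it has no unvisited packet left.

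Packets of one queue have the same neighbors, so this is the standard search for a maximal family of disjoint shortest augmenting paths. Recursive calls alter only the lists of higher levels, and so do not disturb a scan in progress. Each server scans at most once, and each ON entry read causes a new packet to be visited. So this is also a pass. Augmenting along the paths takes $O(n)$ steps.

\emph{Stage 2.} Suppose first that the ranking were available at no cost. Each free server could then scan the queues in rank order until it found an ON entry. This would be one more pass, which we call the ideal pass.

To avoid sorting, partition the queues into blocks with ranks in $[2^k,2^{k+1})$, for $k=0,1,\dots$. Linear-time selection \cite{blum73}, applied repeatedly to the higher-ranked part, does this in $O(n)$ steps in total. Each free server reads whole blocks in order until a block contains an ON entry, and chooses the highest-ranked connected queue of that block. It makes the same choice as in the ideal pass, with at most twice as many reads.

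\emph{Counting.} Let $N\le n^2$ be the number of distinct entries read by the at most $12$ passes of stage~1 together with the ideal pass. The actual running time is $O(n+N)$, and at most $13n$ of these $N$ entries are ON.

List the entries in the order in which they are first read. The choice of the next entry depends only on $\F_t$ and on the values already read. Given $\F_t$, the values are therefore the first $N$ terms of an i.i.d.\ Bernoulli$(q)$ sequence, for which $N$ is a bounded stopping time. Wald's identity gives $q\,\E[N\mid\F_t]\le13n$. Also,
\[
\Prob(N\ge y\mid\F_t)\le\Prob\big(\Bin(y,q)\le13n\big)\le2^{13n}(1-q/2)^y\le2^{13n}e^{-qy/2},
\]
where the second step is Markov's inequality applied to $2^{-\Bin(y,q)}$. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:trunc}}\label{app:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
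\emph{Throughput.} The decisions of SPM-MWS depend only on the current packet delays and the current channel matrix. We verify the condition of Theorem~\ref{thm:mwf} with $M=n$. Let $Q_r$ be connected to $S_j$ and hold at least $n$ packets.

If $S_j$ is allocated in stage~1, its queue $Q_i$ contains one of the $n$ oldest packets of the system. The $n$-th packet of $Q_r$ is no older than that packet, so $W_i(t)\ge Z_{r,n}(t)$.

If $S_j$ is free after stage~1, at most $n-1$ packets were served in that stage. So $Q_r$ still has a packet with delay at least $Z_{r,n}(t)$. The queue $Q_i$ chosen in stage~2 has a remaining HOL delay at least this large, and again $W_i(t)\ge Z_{r,n}(t)$. This proves part~(a).

\emph{Delay.} A hole exists with probability at most $4^n(1-q)^{g^2}$. Since $g^2\ge n^{4/3}$, this is at most $\rho^2$ for large $n$. Since $2gH=O(n^{11/12})$, a given queue or server is weak with probability at most
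\[
\sum_{k<2gH}\binom nk(1-q)^{n-k}=\rho\,e^{o(n)}.
\]
Different queues are weak independently, so two weak queues exist with probability at most $\rho^2e^{o(n)}$. Now (C1) follows from Lemma~\ref{lem:match}(a), and (C2) from Lemma~\ref{lem:match}(c).

For (C3), suppose that no queue holds more than $K$ packets. If $\cP=\cP_0$, a good slot is perfect, and (C2) suffices. Otherwise at least $(n-g)/K$ queues have a packet in $\cP$, and this set of queues is $\F_t$-measurable. The probability that some server is connected to fewer than $g$ of them is at most
\[
n\,\Prob\big(\Bin(\lceil(n-g)/K\rceil,q)<g\big)=e^{-\Omega(n)}.
\]
Lemma~\ref{lem:match}(b) then gives (C3). Theorems~\ref{thm:lb} and~\ref{thm:suff} prove part~(b).

\emph{Complexity.} Part~(c) follows from Lemma~\ref{lem:time}.

\emph{Truncation.} In Lemma~\ref{lem:time}, take $y=\lceil(2n/q)(13\log2+2I_X)\rceil$. For a suitable $B=B(q)$, the computation then exceeds $Bn$ steps with conditional probability at most $\rho^2$. Either form of truncation adds at most $\rho^2$ to the probabilities in (C1)--(C3), so these conditions still hold. This proves Corollary~\ref{cor:trunc}(a) and the delay claim in Corollary~\ref{cor:trunc}(b). Truncation does not increase the order of the running time.

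When every queue holds fewer than $n$ packets, the condition of Theorem~\ref{thm:mwf} with $M=n$ is vacuous. Hence the policy of Corollary~\ref{cor:trunc}(b) is throughput-optimal. Finally, a queue with at least $n$ packets at the beginning of slot $s$ forces $\tau\ge n/L$. By (\ref{eq:busy}), this has probability $e^{-\Omega(n^2)}$. The bound is uniform in $m$, so by stationarity of the inputs it holds for every slot. \hfill\IEEEQED

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{pro:reads}}\label{app:reads}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
If each server chooses uniformly among its connected queues, each queue is offered service at rate $1-\rho$. So i.i.d.\ Bernoulli arrivals of any rate $p\in(0,1-\rho)$ give a rate vector strictly inside $\Lambda^*$. Under a throughput-optimal policy, the backlogs at times $t=1,2,\dots$ then form a tight family. They are also $O(t)$, so their means are $o(t)$. The expected number of departures per slot must therefore average to $np$.

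(a) Let $N$ be the number of distinct entries read in a slot. By Wald's identity, the expected number of ON entries among them is $q\,\E N$. Given everything that the policy has seen, each unread entry is ON with probability $q$. So a server for which no ON entry was read serves a packet with conditional probability at most $q$. The expected number of departures is thus at most $qn+(1-q)q\,\E N$. Averaging over slots and comparing with $np$ gives the bound.

(b) Condition on $\F_t$, and run the policy on the all-OFF matrix. It leaves more than $n$ entries unread, so some server $S_j$ has at least two unread entries. Choose an unread entry $(i,j)$ such that $S_j$ is not allocated to $Q_i$. On the matrix whose only ON entry is $(i,j)$, the policy acts in the same way and serves nothing. This matrix has probability $\beta=q(1-q)^{n^2-1}$.

The number of departures never exceeds the number of servers with an ON link, which has mean $n(1-\rho)$. On the matrix just described, it falls short by one. The expected number of departures in every slot is therefore at most $n(1-\rho)-\beta$. The policy cannot stabilize any rate $p$ with $1-\rho-\beta/n<p<1-\rho$. \hfill\IEEEQED

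\end{document}
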